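# THE EXACT ORDER OF AN INEXACT ALTERNATING DIRECTION METHOD OF MULTIPLIERS FOR COMPLEMENTARITY PROBLEMS WITH A SMOOTH MOVING FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent obstacle problem leads to a complementarity problem at every time level. We study the method that spends one iteration of the alternating direction method of multipliers on each level. The linear subproblem is solved either exactly, as in Ikonen–Toivanen splitting, or by one alternating direction sweep. We consider the five-point discretization of a semilinear problem on a square, with mesh size at most the time step and exact initial values of the solution and the multiplier. The solution is assumed nondegenerate and smooth up to an interior free boundary that moves in one direction at nonzero speed. We prove that the Crank–Nicolson form of the method, formally of second order, has order exactly $4/3$. We identify the leading error term and show that the inexact sweep makes it smaller.

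*Mathematics Subject Classification.* 90C33, 65M15, 65K15, 35R35.

*Key words and phrases.* Inexact alternating direction method, nonlinear complementarity problem, free boundary, operator splitting, order reduction.

## 1. Introduction.

Complementarity problems describe contact, seepage, melting and the early exercise of options. Discretizing such models often gives a nonlinear complementarity problem (NCP)
$$u\ge0,\qquad Au+\phi(u)\ge0,\qquad u^T(Au+\phi(u))=0,$$
where $\phi$ acts componentwise and $A=H+V$ splits according to the coordinate directions.

Zhang, Zhang and Ye [12] treated the linear case by an alternating direction method of multipliers (ADMM) whose linear subproblem is replaced by one alternating direction implicit (ADI) sweep. He, Lei, Shi and Vong [5] extended this to nonlinear $\phi$. An iteration requires only tridiagonal solves, but the finest grids in [5] take thousands of iterations. For an evolution problem, which poses an NCP at every time level, it is natural to ask what a single iteration per level achieves and what the inexact sweep costs in accuracy.

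With an exact linear solve, such time stepping goes back to Lions and Mercier [10]. In the form given by Ikonen and Toivanen [6, 7] it is a standard method for American options, but its convergence theory is incomplete [1, 8]. The analysis in [7] suggests that splitting preserves the order of the Crank–Nicolson method. Haentjens and in 't Hout [4] questioned a step of that analysis. They proved a first-order bound for the backward Euler version, provided the $L^2$ norms of the multiplier increments have a bounded sum. Chen and Shen [2] gave error estimates for backward differentiation versions under regularity assumptions. The difficulty is that the exact multiplier jumps across the moving free boundary.

For the American put, in 't Hout and Valkov [8] observed an order of about $1.3$ for several Crank–Nicolson methods. Graded time steps restored second order when the complementarity problems were solved essentially exactly, but did not significantly improve the splitting methods.

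In this paper we consider, on $D=(0,1)^2$, the problem
$$v_t-\Delta v+\psi(v)+f=\mu,\qquad v\ge0,\quad \mu\ge0,\quad v\mu=0, \tag{1}$$
with Dirichlet data. The function $\psi$ is smooth, with bounded first and second derivatives. For a smooth moving free boundary (Assumption A below) and mesh size $h\le\tau$, we prove that the error of the Crank–Nicolson method with one ADMM iteration per step is
$$(\tau^2/2)^{2/3}z+o(\tau^{4/3})$$
in the space-time $L^2$ norm. Here $z\ne0$ solves a linear parabolic problem with explicit boundary values. To our knowledge, neither the exact order nor this leading term was known, even for $\psi=0$ and exact linear solves.

Combining an accurate approximate solution with a stability estimate is Strang's technique [11]. Numerical boundary layers were analysed in this way by E and Liu [3] for projection methods in incompressible flow. Here the layer follows a free boundary and must satisfy the sign constraints. We construct it by a Wiener–Hopf factorization, which is explicit because of the product structure of the sweep in [5, 12].

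Section 2 describes the method, Section 3 contains the main theorem and its proof, and Section 4 gives examples.

## 2. The proposed method.

Let $H$ and $V$ be the three-point Dirichlet discretizations of $-\partial_1^2$ and $-\partial_2^2$ on a uniform grid of size $h$. They are symmetric positive definite and commute. Put $A=H+V$. We write $\langle p,q\rangle=h^2p^Tq$, with norm $\|\cdot\|$, and $\|p\|_A^2=\langle Ap,p\rangle$.

Fix $\theta\in[\frac12,1]$ and put $t_k=k\tau$. Let $\phi^k(u)=\psi(u)+b^k$, where $b^k$ collects $f(\cdot,t_{k+\theta})$ and the boundary values. Define
$$\hat u^k=u^k+(2-2\theta)(u^k-u^{k-1}),\qquad c^k=w^k+\theta\tau\big(\lambda^k-\phi^k(\hat u^k)\big).$$
The linear ADMM subproblem with penalty $1/(\theta\tau)$ is
$$(I+\theta\tau A)u^{k+1}=c^k. \tag{2}$$
Its inexact version is the sweep
$$(I+\theta\tau H)u^{k+1/2}=c^k-\theta\tau Vu^k,\qquad (I+\theta\tau V)u^{k+1}=c^k-\theta\tau Hu^{k+1/2}. \tag{3}$$

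**Algorithm 1: One ADMM iteration per time step**

> **Input** $u^{-1}=u^0$, $w^0$ and $\lambda^0$.
> For $k=0,1,\dots$, Do
> 1. Compute $u^{k+1}$ from (2) or from (3).
> 2. Set $y=w^k+(u^{k+1}-w^k)/\theta-\tau\lambda^k$.
> 3. Set $w^{k+1}=\max(y,0)$ and $\lambda^{k+1}=\max(-y,0)/\tau$.
>
> End Do

With (3), $\theta=1$ and stationary data, this is Algorithm 1 of [5] with penalty $1/\tau$. With (2) and $\psi=0$, it is the $\theta$-method with Ikonen–Toivanen splitting.

Put $\iota=0$ for (2) and $\iota=1$ for (3), and write $\delta w^k=w^{k+1}-w^k$. Eliminating $u^{k+1/2}$ and $y$ gives
$$\begin{aligned}
&\tau^{-1}\delta w^k+Au^{k+1}+\iota\theta\tau HV\delta u^k+\phi^k(\hat u^k)=\lambda^{k+1},\\
&u^{k+1}=w^k+\theta\,\delta w^k-\theta\tau\,\delta\lambda^k,
\end{aligned} \tag{4}$$
where $w^k,\lambda^k\ge0$ and $\langle w^k,\lambda^k\rangle=0$. Throughout,
$$\varepsilon=\theta\tau^2,\qquad \eta=\varepsilon^{1/3}.$$

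The following heuristic motivates this scale. On the contact set, (4) says $u\approx-\varepsilon\lambda_t$. In a moving layer of width $\ell$ we expect $u\sim\ell^2$ and $\lambda_t\sim1/\ell$, and hence $\ell\sim\eta$.

## 3. Convergence analysis.

**Assumption A.** There are a bounded open interval $J\supset[0,t_*]$, a sign $\sigma=\pm1$, and functions $T\in C^\infty(\bar D)$ and $a,f\in C^\infty(\bar D\times\bar J)$ such that
$$v=\tfrac12a\,d_+^2,\qquad d(x,t)=\sigma(t-T(x)),$$
solves (1) on $D\times J$. Moreover:

- $a>0$ in $D\times\bar J$, the ratio $a_t/a$ is bounded, and $g:=f+\psi(0)>0$ where $d\le0$;
- the curves $\Gamma_t=\{T=t\}$, $t\in\bar J$, are nonempty and avoid $\partial D$, and $\nabla T\ne0$ on them;
- on $\partial D$, neither $v$ nor $f$ depends on $t$.

Thus $\mu=g\mathbf 1_{d\le0}$. The contact set shrinks if $\sigma=1$ and grows if $\sigma=-1$. Its boundary $\Gamma_t$ has speed $c_\Gamma=1/|\nabla T|$ and unit normal $(n_1,n_2)=\nabla T/|\nabla T|$. Put
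$$\Theta=1-\iota\,(1-|n_1|^{4/3})(1-|n_2|^{4/3})\in(0,1].$$
Let $z=0$ in $\{d<0\}$. In $\Omega=\{d>0\}$, let $z$ be the weak solution of
$$\begin{cases}
z_t-\Delta z+\psi'(v)z=0,& 0<t<t_*,\\
z=\frac{\sigma}{2}\,g\,c_\Gamma^{2/3}\,\Theta&\text{on }\Gamma_t,\\
z=0&\text{on }\partial D\text{ and at }t=0.
\end{cases} \tag{5}$$

We run the algorithm for $\lceil t_*/\tau\rceil+1$ steps. Let $u_\tau$ be the interpolant, bilinear in space and piecewise linear in time, that equals $u^0$ at time $0$ and $u^{k+1}$ at time $t_{k+\theta}$.

Our main result is the following.

**Theorem 3.1.** *Suppose that Assumption A holds, that $h\le\tau$, and that $u^0=w^0=v(\cdot,0)$ and $\lambda^0=\mu(\cdot,0)$. Let $\iota\in\{0,1\}$. There is a constant $C$, independent of $h$ and $\tau$, such that for all sufficiently small $\tau$*
$$\max_k\|w^k-v(\cdot,t_k)\|\le C\big(\tau^{4/3}+(2\theta-1)\tau\big). \tag{6}$$
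*If $\theta=\frac12$, then*
$$(\tau^2/2)^{-2/3}(u_\tau-v)\to z\quad\text{in }L^2(D\times(0,t_*))\quad\text{as }\tau\to0, \tag{7}$$
*and for all sufficiently small $\tau$*
$$C^{-1}\tau^{4/3}\le\max_k\|w^k-v(\cdot,t_k)\|\le C\tau^{4/3}. \tag{8}$$

The proof uses four lemmas. The constants in $\lesssim$ and $O(\cdot)$, and the small constants $c>0$, do not depend on $h$ or $\tau$. We always take $\tau$ small, and we often use $\tau\asymp\eta^{3/2}$.

### 3.1. Stability.

**Lemma 3.2.** *Let $(U^k,W^k,\Lambda^k)$ satisfy (4) with residuals $r_1^k$ and $r_2^k$ added to the two right-hand sides. Suppose that, componentwise,*
$$W^k,\Lambda^k\ge0,\qquad W^{k\pm1}\le\tfrac54W^k,\qquad \Lambda^{k\pm1}\le\tfrac54\Lambda^k. \tag{9}$$
*Put $e_u=u-U$, $e_w=w-W$, $e_\lambda=\lambda-\Lambda$, and*
$$\mathcal E^k=\|e_w^k\|^2+\varepsilon\|e_\lambda^k\|^2+\iota\varepsilon\langle HVe_u^k,e_u^k\rangle,$$
$$\pi_k=\langle\lambda^k,W^k\rangle+\langle\Lambda^k,w^k\rangle,\qquad q_k=\langle\Lambda^k,W^k\rangle.$$
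*Then*
$$\max_k\mathcal E^k+\tau\sum_k\big(\|e_u^{k+1}\|_A^2+\pi_k\big)+\varepsilon\sum_k\|\delta e_\lambda^k\|^2\lesssim\mathcal B, \tag{10}$$
*where*
$$\mathcal B=\mathcal E^0+\tau\|e_u^0\|^2+\tau\|e_u^{-1}\|^2+\tau\sum_k\big(\|r_1^k\|_{A^{-1}}^2+\tau^{-2}\|r_2^k\|^2+q_k\big).$$

**Proof.** Multiply the first error equation by $2\tau e_u^{k+1}$. In the product with $\delta e_w^k-\tau e_\lambda^{k+1}$, substitute the second error equation for $e_u^{k+1}$. Since $\theta\ge\frac12$ and $HV$ is symmetric positive definite,
$$\begin{aligned}
&\delta\mathcal E^k+2\tau\|e_u^{k+1}\|_A^2+\varepsilon\|\delta e_\lambda^k\|^2+2\tau C_k\\
&\qquad\le2\langle\delta e_w^k-\tau e_\lambda^{k+1},r_2^k\rangle-2\tau\langle r_1^k+\psi(\hat u^k)-\psi(\hat U^k),e_u^{k+1}\rangle.
\end{aligned} \tag{11}$$
Here, with $c_{i,j}=-\langle e_\lambda^i,e_w^j\rangle$,
$$C_k=2\theta c_{k+1,k+1}+\theta c_{k,k}-(2\theta-1)c_{k+1,k}-\theta c_{k,k+1}.$$
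Complementarity gives $c_{k,k}=\pi_k-q_k$. For $|i-j|=1$, nonnegativity and (9) give
$$c_{i,j}\le\tfrac54\big(\langle\lambda^i,W^i\rangle+\langle\Lambda^j,w^j\rangle\big).$$
Collecting coefficients, we obtain
$$C_k\ge\tfrac38\pi_{k+1}-\tfrac14\pi_k-2q_{k+1}-q_k.$$

The right side of (11) is at most
$$\tau\|e_u^{k+1}\|_A^2+C\tau\big(\mathcal E^k+\mathcal E^{k+1}+\|e_u^k\|^2+\|e_u^{k-1}\|^2+\|r_1^k\|_{A^{-1}}^2+\tau^{-2}\|r_2^k\|^2\big).$$
The second error equation gives $\|e_u^{k+1}\|^2\lesssim\mathcal E^k+\mathcal E^{k+1}+\|r_2^k\|^2$. Also $\tau\pi_0=\tau(c_{0,0}+q_0)\lesssim\mathcal E^0+\tau q_0$. Summation and Gronwall's inequality give (10). ∎

### 3.2. The layer profile.

Choose $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$, equal to $1$ near all the curves $\Gamma_t$, and with $\nabla T\ne0$ on its support. In this subsection $x$ lies in a small fixed neighbourhood of that support. Write $T_i=\partial_iT$.

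If $\iota=0$, put $\alpha=\gamma=0$ and $\beta^3=|\nabla T|^2$. If $\iota=1$, put $\kappa=\eta^{3/4}$ and
$$\alpha^3=(1-\kappa)T_1^2+\kappa T_2^2,\qquad \beta^3=(1-\kappa)T_2^2+\kappa T_1^2,\qquad \gamma^3=\frac{\alpha^3\beta^3}{\alpha^3+\beta^3}.$$
The parameter $\kappa$ regularizes the points where $\Gamma_t$ is tangent to a grid line. In both cases $\alpha^3+\beta^3=|\nabla T|^2$.

Factor $1-\sigma\xi^3=p_+(\xi)p_-(\xi)$, where
$$(p_+,p_-)=\begin{cases}(1-\xi,\ 1+\xi+\xi^2),&\sigma=1,\\(1-\xi+\xi^2,\ 1+\xi),&\sigma=-1.\end{cases}$$
The zeros of $p_\pm$ lie in $\pm\operatorname{Re}\xi>0$. Put $m=\alpha+\beta-\gamma$ and $\varpi=\sigma(\alpha^2+\beta^2-\gamma^2)$, and define
$$F(\xi)=\frac{e^{-m\xi}}{p_+(\alpha\xi)p_+(\beta\xi)p_-(\gamma\xi)}=1+\tfrac12\varpi\xi^2+O(\xi^3),$$
$$P(s,x)=\frac1{2\pi i}\int_{\operatorname{Re}\xi=c}F(\xi)\,\xi^{-3}e^{s\xi}\,d\xi.$$
Primes denote derivatives in $s$. The symbols $\bar\nabla$ and $\bar\partial^j$ denote derivatives in $x$ at fixed $s$. Set
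$$Q=1-P''+\sigma\gamma^3P^{(5)},\qquad R=P+\sigma|\nabla T|^2Q',\qquad \Pi=P-\tfrac12s_+^2. \tag{12}$$
The functions $P,Q,R$ will be the profiles of $u,\lambda,w$. We abbreviate $e^{-c|s|}$ by $\mathbf e$, allowing $c$ to decrease from line to line.

**Lemma 3.3.**

*(a) We have $Q\ge0$ and $R\ge(s-m)_+^2/14$. Moreover $Q=0$ for $s\ge m$, $R=0$ for $s<m$, and $|Q'|+|Q-\mathbf 1_{s<0}|\lesssim\mathbf e$.*

*(b) We have*
$$|\Pi-\tfrac12\varpi\mathbf 1_{s>0}|+|\Pi'|+|\Pi''|+|\bar\nabla P'|\lesssim\mathbf e,\qquad |\bar\nabla P|+\int|\bar\nabla Q|^2ds\lesssim1.$$

*(c) For derivatives of total order at most $3+2\iota$,*
$$|\bar\partial^j\Pi|\lesssim\eta^{-3|j|/8},\qquad |\bar\partial^j\Pi^{(i)}|\lesssim\eta^{-3|j|/8}\mathbf e\quad(i=1,2),$$
$$|\bar\partial^jP^{(i)}|\lesssim\eta^{-(3|j|+i-2)/8}\mathbf e\quad(i=3,4).$$
*If $\iota=1$, then also $\int|P^{(5)}|^2ds\lesssim\gamma^{-3}$.*

**Proof.** By symmetry we may assume $\alpha\le\beta$ at the point considered. Then $\beta\asymp1$. If $\iota=1$, then $\eta^{1/4}\lesssim\gamma\le\alpha\le2^{1/3}\gamma$.

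(a) Definition (12) gives the factorization
$$R=(1-\sigma\alpha^3\partial_s^3)(1-\sigma\beta^3\partial_s^3)P.$$
Thus the transform of $R$ has no poles in $\operatorname{Re}\xi>0$, and that of $1-Q$ has none in $\operatorname{Re}\xi<0$. This gives the supports. With $\omega(y)=1+y+y^2$, the Laplace transforms of $Q(m-r)$ and $R(m+r)$ in $r>0$ are

| | $Q(m-r)$ | $R(m+r)$ |
|---|---|---|
| $\sigma=1$ | $\dfrac{1+\gamma y}{y(1+\alpha y)(1+\beta y)}$ | $\dfrac{\omega(\alpha y)\omega(\beta y)}{y^3\omega(\gamma y)}$ |
| $\sigma=-1$ | $\dfrac{\omega(\gamma y)}{y\,\omega(\alpha y)\omega(\beta y)}$ | $\dfrac{(1+\alpha y)(1+\beta y)}{y^3(1+\gamma y)}$ |

When $\iota=0$, the factors containing $\alpha$ and $\gamma$ are absent, and the following arguments apply with $\alpha/\gamma$ read as $1$.

The inverse transform of $1/\omega$ is $\ell(r)=\frac2{\sqrt3}e^{-r/2}\sin\frac{\sqrt3r}2$. It satisfies
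$$\ell^2+\ell'^2\le1,\qquad |\ell|,|\ell'|\le\tfrac2{\sqrt3}e^{-r/2}.$$

Let $\sigma=1$. The quotient $(1+\gamma y)/(1+\alpha y)$ is the transform of a probability measure, so $Q\ge0$. With $\rho=\alpha/\gamma$, the inverse transform of $\omega(\alpha y)/(y\omega(\gamma y))$ is
$$1+(\rho-1)\ell(r/\gamma)+(\rho^2-1)\ell'(r/\gamma)\ge3-2^{1/3}-2^{2/3}>\tfrac17.$$
The remaining factor $\omega(\beta y)/y^2$ is the transform of the positive measure $\beta^2\delta_0+(\beta+r)dr$. Hence $R(m+r)\ge r^2/14$.

Let $\sigma=-1$. The inverse transform of $(1+\alpha y)/(y(1+\gamma y))$ is at least $1$, so $R(m+r)\ge r^2/2$. For $Q$, put $\rho=\gamma/\alpha$ and write
$$\frac{\omega(\rho y)}{\omega(y)}=\rho^2+\frac{1-\rho^2+\rho(1-\rho)y}{\omega(y)}.$$
The last fraction is the transform of $(1-\rho^2)\ell+\rho(1-\rho)\ell'$. Since $\int\ell=1$ and $\int\ell'=0$, the negative parts of $\ell$ and $\ell'$ have integrals at most $\frac23$ and $\frac76$. The negative part of this density therefore has integral at most $\frac38\cdot\frac23+\frac16\cdot\frac76=\frac49$.

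The successive extrema of $L(r)=\int_0^r\ell$ are $1-(-e^{-\pi/\sqrt3})^j$. Hence $0\le L(r')\le\frac65L(r)$ for $r'\le r$. It follows that
$$Q(m-r)\ge\big(\rho^2-\tfrac8{15}\big)L(r/\beta)\ge0.$$

In both cases $Q'$ is the convolution of a bounded, exponentially decaying kernel (the $\beta$-factor) with a measure whose total variation has a uniformly bounded exponential moment. Since $Q(-\infty)=1$, this completes (a).

(b), (c) If $\iota=0$, then $P=\beta^2P_1(s/\beta)$ for a fixed function $P_1$ whose third derivative is bounded and decays exponentially. As $\beta$ is smooth, all the claims follow by differentiation.

Let $\iota=1$. In the strip $|\operatorname{Re}\xi|\le c$,
$$|F|\lesssim(1+|\xi|)^{-1}(1+\gamma|\xi|)^{-3}.$$
We have $|\nabla\alpha^3|\lesssim\alpha^{3/2}$, and the higher derivatives of $\alpha^3$ are bounded. The same holds for $\beta$. Hence $|\bar\partial^j\nu|\lesssim\nu^{1-3|j|/2}$ for $\nu\in\{\alpha,\beta,\gamma\}$.

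Write
$$\log F=G_+(\alpha\xi)+G_+(\beta\xi)+G_-(\gamma\xi),\qquad G_\pm(y)=-\log p_\pm(y)\mp y.$$
For $l\ge1$ we have $|(y\partial_y)^lG_\pm|\lesssim|y|^2/(1+|y|)$. Consequently, for $|j|\ge1$,
$$|\bar\partial^j\log F|\lesssim\sum_\nu\frac{\nu^{2-3|j|/2}|\xi|^2}{1+\nu|\xi|}\lesssim\eta^{-3|j|/8}\gamma|\xi|. \tag{13}$$
This gives
$$|\bar\partial^jF|\lesssim\eta^{-3|j|/8}(1+|\xi|)^{-1}(1+\gamma|\xi|)^{|j|-3}.$$

For $s<0$ we use the defining contour. For $s>0$ we move it to $\operatorname{Re}\xi=-c$ and collect the residue $(s^2+\varpi)/2$. When $i+|j|\le5$, the integral of
$$|\xi|^{i-3}(1+|\xi|)^{-1}(1+\gamma|\xi|)^{|j|-3}$$
over either line is $O(1)$ for $i\le2$, $O(|\log\eta|)$ for $i=3$, and $O(\gamma^{-1})$ for $i=4$. This proves the pointwise bounds in (c) and the bounds on $\Pi$ in (b). Plancherel's theorem gives the bound on $P^{(5)}$.

Finally, (13) gives $|\bar\nabla\log F|\lesssim|\xi|^2\sum_\nu\nu^{1/2}/(1+\nu|\xi|)$, and this sum is bounded in $L^2$ on vertical lines. So $\xi^{-2}\bar\nabla F$ is analytic in the strip and bounded in $L^1$ on those lines. Hence $|\bar\nabla P'|\lesssim\mathbf e$ and $|\bar\nabla P|\lesssim1$.

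The function $(1-\sigma\gamma^3\xi^3)F$ is $O((1+|\xi|)^{-1})$. Its logarithm $G_+(\alpha\xi)+G_+(\beta\xi)-G_+(\gamma\xi)$ also satisfies (13). Plancherel's theorem now bounds $\bar\nabla Q$. ∎

### 3.3. An approximate solution.

From now on $s=d(x,t)/\eta$. Define
$$U=\zeta a\eta^2P,\qquad W=\zeta a\eta^2R,\qquad \Lambda=\zeta gQ.$$
For small $\eta$ we have $g>0$ wherever $Q>0$. Thus $W,\Lambda\ge0$.

The letters $B,B_0,B_1,B_2$ denote smooth coefficients with uniformly bounded derivatives and spatial support in $\operatorname{supp}\zeta$. We write $\mathcal D$ for the space-time gradient and $\|\cdot\|_2$ for the space-time $L^2$ norm. Time integrals run over compact subintervals of $J$.

Letting $d\downarrow0$ in (1) gives $a|\nabla T|^2=g$ on $\Gamma_t$. Hence
$$\zeta a|\nabla T|^2=\zeta g+\eta sB_0. \tag{14}$$

Call a distribution *negligible* if its norm in $L^2_tH^{-1}(\mathbb R^2)$ is $O(\eta^2)$. We use three criteria for terms supported in $\operatorname{supp}\zeta$.

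**(N1)** A function of size $O(\eta^2+\eta\mathbf e)$ is negligible. Indeed, the coarea formula and the trace theorem give $\int_{\operatorname{supp}\zeta}\mathbf e|\varphi|\,dx\lesssim\eta\|\varphi\|_{H^1}$.

**(N2)** The divergence of a field of size $O(\eta^2+\eta^{3/2}\mathbf e)$ is negligible, because $\|\mathbf e\|_2\lesssim\eta^{1/2}$.

**(N3)** If $|\Psi|\lesssim\eta^{1/2}\mathbf e$ and $|\bar\nabla\Psi|\lesssim\mathbf e$, then $B\Psi'$ is negligible. This follows from (N1), (N2) and the identity
$$B\Psi'=\eta\operatorname{div}(BX\Psi)-\eta\operatorname{div}(BX)\Psi-\eta BX\cdot\bar\nabla\Psi,\qquad X=\frac{\nabla d}{|\nabla d|^2}. \tag{15}$$

**Lemma 3.4.** *The residual*
$$r=(\partial_t-\Delta)(U-\zeta v)+\iota\varepsilon\,\partial_1^2\partial_2^2U_t-(\Lambda-\zeta\mu)$$
*is negligible. Moreover,*
$$|\mathcal D^2(U-\zeta v)|\lesssim\mathbf e+\eta,\qquad \|\mathcal D^3U\|_2\lesssim\eta^{-1},\qquad \iota\|\partial_1\partial_2\mathcal D^3U\|_2\lesssim\eta^{-5/2}. \tag{16}$$

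**Proof.** A derivative of $U$ of order $l$ is a sum of terms
$$B\eta^{2-i}\bar\partial^jP^{(i)},\qquad i+|j|\le l. \tag{17}$$
The same holds for $U-\zeta v$ with $\Pi$ in place of $P$. In $\partial_1\partial_2\mathcal D^3U$, the terms with $i=5$ contain the factor $T_1T_2=O(\gamma^{3/2})$. Thus Lemma 3.3(c) gives (16).

By (12) and (14),
$$\begin{aligned}
r={}&\eta\big(B_1\Pi'-sB_0\Pi''-\zeta a\nabla d\cdot\bar\nabla P'\big)+\eta^2\big(B_2\Pi-\nabla(\zeta a)\cdot\bar\nabla P\big)\\
&-\operatorname{div}(\eta^2\zeta a\bar\nabla P)+\big[\iota\varepsilon\,\partial_1^2\partial_2^2U_t-\sigma\zeta g\gamma^3P^{(5)}\big].
\end{aligned}$$
The terms before the square bracket are negligible by Lemma 3.3(b), (N1) and (N2). The bracket vanishes if $\iota=0$.

If $\iota=1$, expand $\varepsilon\partial_1^2\partial_2^2U_t$ by (17). The terms with $i\le3$ satisfy (N1). The terms with $i=4$ satisfy (N3) with $\Psi=\eta\bar\partial^jP'''$, $|j|\le1$. The total coefficient of $\sigma P^{(5)}$ in the bracket is
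$$\zeta aT_1^2T_2^2-\zeta g\gamma^3=-\kappa(1-\kappa)\zeta a(T_1^2-T_2^2)^2+\eta s\gamma^3B_0.$$
The function $\gamma^3$ has uniformly bounded derivatives. The two resulting terms satisfy (N3), with $\Psi=\kappa P^{(4)}$ and $\Psi=\eta(sP^{(4)}-P''')$ respectively. ∎

We now pass to the grid. Put
$$z_0=\tfrac\sigma2\zeta a|\nabla T|^{4/3}\Theta\,\mathbf 1_{d>0}.$$
This is the uniform limit of $\frac12\zeta a\varpi\mathbf 1_{d>0}$. Its trace on $\Gamma_t$ from $\Omega$ is the value prescribed in (5).

**Lemma 3.5.** *There are grid functions satisfying the hypotheses of Lemma 3.2 with*
$$\mathcal B\lesssim\eta^4+(2\theta-1)^2\tau^2$$
*and $r_2^k=O(\eta^3)$ pointwise. The differences $W^k-v(t_k)$ and $U^{k+1}-v(t_{k+\theta})$ are $O(\eta^2)$ pointwise. Uniformly on compact sets away from $\{d=0\}$, both equal $\eta^2z_0+o(\eta^2)$, and $\Lambda^k=\mu(t_k)+o(1)$.*

**Proof.** *Step 1: construction.* Let $E$ be the forward time shift by $\tau/2$, let $S$ be the average over $(t-\tau/2,t+\tau/2)$, and put $N=\theta E+(1-\theta)E^{-1}$. Then $E-E^{-1}=\tau S\partial_t$.

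Let $M_i$ be convolution in $x_i$ with the hat function of mass one supported in $[-h,h]$, and put $M=M_1M_2$. On functions supported inside $D$, the difference operators are $H=-M_1\partial_1^2$ and $V=-M_2\partial_2^2$.

Fix a compact interval $J'\subset J$ with $[0,t_*]$ in its interior. Define, at grid points,
$$(\mathcal R\varphi)(t)=\int_{J'}K(t-t')\,M\varphi(t')\,dt',\qquad K(t)=\frac{e^{-|t|/(5\tau)}}{10\tau}.$$
The ends of $J'$ contribute $O(e^{-c/\tau})$ to the identities below, and we omit these terms. Pairing $M\varphi$ with a grid function is the same as integrating $\varphi$ against its bilinear interpolant. Together with Jensen's inequality, this gives
$$\tau\sum_k\|\mathcal R\varphi(t_{k+1/2})\|_{A^{-1}}^2\lesssim\|\varphi\|_{L^2H^{-1}}^2,\qquad \tau\sum_k\|\mathcal R\varphi(t_{k+1/2})\|^2\lesssim\|\varphi\|_2^2. \tag{18}$$

Fix $s_0\ge\sup m+2$ and a smooth $\chi(s)\in[0,1]$ that vanishes for $s\le s_0$ and equals $1$ for $s\ge s_0+1$. Put $Z=\chi\zeta v_t$ and $Z_1=(1-\chi)\zeta g_t$. To account for the half-step lag of the multiplier, define
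$$U_*=E^{-1}(U-\varepsilon Z_1)+\tfrac\tau2Z,\qquad W_*=E^{-1}W+\tfrac\tau2Z,\qquad \Lambda_*=E^{-1}\Lambda.$$
On the support of $\chi$ we have $d\gtrsim\eta$, $E^{-1}W\gtrsim\zeta d^2$ and $|Z|\lesssim\zeta d$. Hence $0\le W_*\lesssim E^{-1}W$.

The functions $v^\circ=(1-\zeta)v$ and $\mu^\circ=(1-\zeta)\mu$ are smooth. Set
$$\begin{aligned}
W^k&=v^\circ(t_k)+(\mathcal RSW_*)(t_k),\\
\Lambda^k&=\mu^\circ(t_{k-1+\theta})+(\mathcal RN\Lambda_*)(t_k),\\
U^{k+1}&=(Nv^\circ+\mathcal RNSU_*)(t_{k+1/2})-\theta\tau\big(\mu^\circ(t_{k+\theta})-\mu^\circ(t_{k-1+\theta})\big).
\end{aligned}$$
Condition (9) holds for the averaged parts because $K(t\pm\tau)\le e^{1/5}K(t)$. It holds for the smooth parts because $|v^\circ_t|\lesssim v^\circ$ and $|\mu^\circ_t|\lesssim\mu^\circ$.

Lemma 3.3(b) gives $|Z-U_t|\lesssim\eta\mathbf e+\eta^2$ and $|\mathcal D(Z-U_t)|\lesssim\mathbf e+\eta^2$. By Taylor's formula and (16),
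$$|U_*-U|\lesssim\tau^2+\tau\eta\mathbf e,\qquad \|\mathcal D(U_*-U)\|_2\lesssim\eta^2. \tag{19}$$
Even averages on the scale $\tau$ change the $C^{1,1}$ function $\zeta v$ by $O(\tau^2)$. The pointwise assertions about $U^k,W^k,\Lambda^k$ now follow from Lemma 3.3.

*Step 2: the second residual.* By construction,
$$r_2^k=\big(\mathcal RNSE^{-1}(U-\varepsilon Z_1-W+\varepsilon\Lambda_t)\big)(t_{k+1/2}).$$
By (12) and (14), the function in the inner parentheses is
$$-\sigma\eta^3sB_0Q'+\varepsilon\zeta g_t(Q-1+\chi)=O(\eta^3\mathbf e).$$
Thus $r_2^k=O(\eta^3)$, and (18) gives $\tau\sum_k\tau^{-2}\|r_2^k\|^2\lesssim\eta^7/\tau^2\lesssim\eta^4$.

*Step 3: the first residual.* The averaged parts contribute to the first equation of (4) the value at $t_{k+1/2}$ of
$$\mathcal R\big[S^2\partial_tW_*+N(ASU_*+\iota\varepsilon HVE^{-1}S^2\partial_tU_*-\Lambda)\big]. \tag{20}$$
We compare the bracket with $N(U_t-\Delta U+\iota\varepsilon\partial_1^2\partial_2^2U_t-\Lambda)$. Taylor's formula, (16) and (19) give
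$$\begin{aligned}
\|S^2\partial_tU_*-NU_t\|_2&\lesssim\eta^2+(2\theta-1)\tau,\\
\|ASU_*+\Delta U\|_{L^2H^{-1}}&\lesssim\|\mathcal D(U_*-U)\|_2+\tau^2\|\mathcal D^3U\|_2\lesssim\eta^2.
\end{aligned}$$
If $\iota=1$, the $L^2H^{-1}$ norm of $\varepsilon(HVE^{-1}S^2\partial_tU_*-\partial_1^2\partial_2^2U_t)$ is bounded by a constant times
$$\varepsilon\tau\|\partial_1\partial_2\mathcal D^3U\|_2+\varepsilon\tau\|\mathcal D^4Z\|_2+\varepsilon^2\|\mathcal D^4Z_1\|_2\lesssim\eta^2.$$
Here we used $\|\mathcal D^4Z\|_2\lesssim\eta^{-5/2}$ and $\|\mathcal D^4Z_1\|_2\lesssim\eta^{-7/2}$.

It remains to treat $S^2\partial_t(W_*-U_*)$. We have $\varepsilon\partial_tZ_1=O(\eta^2)$ and $W-U=\eta^2BQ'$. Apply (15), in the sense of distributions, with $\Psi=Q'$. Since $\bar\nabla Q'=\sigma\eta\,\partial_t\bar\nabla Q$, it gives
$$\partial_t(W-U)=-\eta^3\partial_t(BX\cdot\bar\nabla Q)+\text{negligible terms}.$$
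The operator $S\partial_t$ has norm at most $2/\tau$ on $L^2$, and $\|\bar\nabla Q\|_2\lesssim\eta^{1/2}$. The displayed term therefore contributes $O(\eta^{7/2}/\tau)=O(\eta^2)$.

By Lemma 3.4 and (18), expression (20) equals $\mathcal RNG$, where
$$G=(\partial_t-\Delta)(\zeta v)-\zeta\mu=-\zeta(\psi(v)+f)-2\nabla\zeta\cdot\nabla v-v\Delta\zeta,$$
up to an error $O(\eta^2+(2\theta-1)\tau)$ in the norm $(\tau\sum_k\|\cdot\|_{A^{-1}}^2)^{1/2}$. Since $G\in C^{1,1}$, we have $\mathcal RNG(t_{k+1/2})=G(t_{k+\theta})+O(\tau^2)$.

The smooth parts take the prescribed, time-independent boundary values. Together with $\phi^k(\hat U^k)$ they contribute
$$\big(v^\circ_t-\Delta v^\circ-\mu^\circ+\psi(v)+f\big)(t_{k+\theta})+O(\eta^2+(2\theta-1)\tau).$$
By (1), the main term is $-G(t_{k+\theta})$. Therefore
$$\tau\sum_k\|r_1^k\|_{A^{-1}}^2\lesssim\eta^4+(2\theta-1)^2\tau^2.$$

*Step 4: the complementarity defect.* Away from $\operatorname{supp}\zeta$, the product $W^k\Lambda^k$ vanishes. Near that support, $d_m=d-\eta m$ is uniformly Lipschitz. Lemma 3.3 and the decay of $K$ give, at time $t_k$,
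$$W^k\lesssim(\eta^2+d_m^2)\,e^{-c(-d_m)_+/\tau},\qquad \Lambda^k\lesssim\frac{\tau+|d_m|}\eta\,e^{-c(d_m)_+/\tau}.$$
At a fixed grid point, $d_m$ changes by $\sigma\tau$ in each step. Summing the product over $k$ gives $\tau\sum_kq_k\lesssim\eta\tau^2\lesssim\eta^4$.

*Step 5: the initial error.* Pointwise, $e_w^0=O(\eta^2)$, $e_u^0,e_u^{-1}=O(\tau)$ and $e_\lambda^0=O(\mathbf e+\eta)$.

The quantity $\langle HVe_u^0,e_u^0\rangle$ is the squared grid norm of the mixed difference quotient of $e_u^0$. This quotient is $O(\mathbf e+\eta)$. Indeed, (16) gives $\mathcal D^2(U_*-\zeta v)=O(\mathbf e+\eta)$, and $\mathcal D^2v$ is bounded and Lipschitz on each side of the free boundary.

Since $h\le\tau\ll\eta$, the squared grid norm of $\mathbf e$ is $O(\eta)$. Thus the initial terms in $\mathcal B$ are $O(\eta^4+\varepsilon\eta+\tau^3)=O(\eta^4)$. ∎

### 3.4. Proof of Theorem 3.1.

Lemmas 3.2 and 3.5 give (6). Now let $\theta=\frac12$, so that $\mathcal B\lesssim\eta^4$. Put
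$$z_\tau^k=\eta^{-2}\big(u^k-v(t_{k-1/2})\big),\qquad y_\tau^k=\eta^{-2}\big(w^k-v(t_k)\big).$$
We identify grid sequences with their interpolants, bilinear in space and piecewise constant in time.

By (10), $\eta^{-2}e_u^{k+1}$ is bounded in $L^\infty L^2\cap L^2H_0^1$, and hence in $L^4$. By Lemma 3.5, $z_\tau-\eta^{-2}e_u\to z_0$ boundedly and almost everywhere. The last term in (10) shows that $\tau\delta e_\lambda=O(\eta^2\sqrt\tau)$ in space-time $L^2$. The second error equation and Lemma 3.5 therefore give
$$z_\tau^{k+1}-\tfrac12(y_\tau^k+y_\tau^{k+1})\to0\quad\text{in }L^2. \tag{21}$$

On compact subsets of $\{d<0\}$ we have $\Lambda^k\ge c$. Since $\tau\sum_k\pi_k\lesssim\eta^4$, it follows that $y_\tau\to0$ in $L^1$ there. By (21), the same holds for $z_\tau$.

On compact subsets of $\Omega$, including those that meet $t=0$, we have $W^k\ge c$. The same bound gives $\eta^{-2}\lambda^k\to0$ in $L^1$. On these sets $v$ is smooth and has truncation error $O(\tau^2)=o(\eta^2)$. Since $\psi''$ is bounded, (4) implies
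$$\tau^{-1}\delta\big(y_\tau^k+\iota\varepsilon HVz_\tau^k\big)+Az_\tau^{k+1}+\psi'(v)(2z_\tau^k-z_\tau^{k-1})\to0\quad\text{in }L^1_{\rm loc}. \tag{22}$$
The starting values $z_\tau^0,z_\tau^{-1}=O(\tau/\eta^2)$ enter the last term in only two steps, so they do not affect the limit.

Work in a cylinder compactly contained in $\Omega$, and test (22) with a smooth, compactly supported $\varphi(x)$. The sequence $\langle y_\tau^k+\iota\varepsilon HVz_\tau^k,\varphi\rangle$ is bounded and has bounded variation in time. Its second summand tends to zero. By (21), the functions $t\mapsto\langle z_\tau,\varphi\rangle$ are therefore precompact in $L^2$.

Together with the $L^2H^1$ bound on $\eta^{-2}e_u$, this makes $z_\tau$ precompact in $L^2_{\rm loc}(\Omega)$. The $L^4$ bound and the convergence in $\{d<0\}$ then give precompactness in $L^2(D\times(0,t_*))$.

Let $\tilde z$ be a limit point. Then $\tilde z-z_0\in L^2H_0^1$, and this difference vanishes in $\{d<0\}$. So $\tilde z$ has the lateral boundary values in (5). Summation by parts in (22), with $y_\tau^0=0$, shows that it satisfies the equation and the initial condition weakly.

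A smooth flow carrying $\Gamma_0$ to $\Gamma_t$, and equal to the identity near $\partial D$, transforms (5) into a linear uniformly parabolic problem on a cylinder. Its weak solution is unique, so $\tilde z=z$. The interpolation error of $v$ is $O(\tau^2)$, and (7) follows.

Finally, $z\ne0$ because its trace on $\Gamma_t$ is nonzero. Hence (21) gives $\liminf\max_k\|y_\tau^k\|>0$, which is the lower bound in (8). ∎

**Corollary 3.6.** *Under the hypotheses of Theorem 3.1 with $\theta=\frac12$:*

*(a) The leading errors for (3) and (2) satisfy $0\le\sigma z_{\rm ADI}\le\sigma z_{\rm exact}$, and they are not equal. Thus, for small $\tau$, the inexact method gives the smaller space-time $L^2$ error of $u_\tau$.*

*(b) If both runs use a mesh size at most their time step, then $(2^{4/3}u_{\tau/2}-u_\tau)/(2^{4/3}-1)$ has space-time $L^2$ error $o(\tau^{4/3})$.*

**Proof.** For (a), apply the maximum principle to (5). A smooth closed curve has normals with $n_1n_2\ne0$, and $\Theta<1$ at those points when $\iota=1$. Part (b) follows from (7). ∎

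## 4. Examples.

The following examples are analytical. We report no new computations.

**Example 1.** For an exact linear solve and a shrinking contact set of unit speed, the profiles are
$$P=\begin{cases}e^{s-1},&s\le1,\\ \frac12(s^2+1),&s>1,\end{cases}\qquad Q=(1-e^{s-1})_+,\qquad R=P\,\mathbf 1_{s>1}.$$
Outside the layer, the exact parabola $s^2/2$ is raised by $\frac12$. The method thus behaves as if the obstacle were lifted by $g\eta^2/2$. Problem (5) carries this displacement into the noncontact region, so the order reduction is not confined to the layer.

**Example 2.** Let $r=|x-(\frac12,\frac12)|$, $d=t+\frac1{16}-r^2$, $t_*=\frac1{16}$ and $\psi=\arctan$. Then $v=\frac12d_+^2$ solves (1) with
$$f=4r^2-5d-\arctan(d^2/2).$$
Near $\partial D$, which lies in the contact set, blend $f$ smoothly into a positive constant. Assumption A then holds. On the free boundary $r=\sqrt{t+1/16}$, the leading error $(\tau^2/2)^{2/3}z$ has the trace
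$$2^{-1/3}(r\tau)^{4/3}\,\Theta.$$
For the ADI sweep, $\Theta=1$ in the axis directions and $\Theta=2^{1/3}-2^{-4/3}\approx0.863$ in the diagonal directions.

Assumption A describes the regular regime of the one-phase Stefan problem (see [9] for smoothness of its free boundary). It excludes free boundaries that stop, change topology or meet $\partial D$. It also excludes the initial singularity of the American put. The order $1.3$ measured in [8] is therefore consistent with Theorem 3.1, but is not a case of it.
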